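# An Energy Sharing Game with Inverse-Square Efficiency Loss: Sharp Bounds and Nonconvex Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the energy sharing game of Chen et al., $N$ prosumers bid the intercepts of linear supply-demand functions with price sensitivity $a<0$. Existing bounds on the efficiency loss are of order $1/N$ per prosumer and require convex costs. This paper lowers the order to $1/N^2$ when costs are either curved or random. If all costs have curvature at least $m>0$, the equilibrium loses at most the fraction $(1+m|a|(N-1))^{-2}$ of the gains from trade, and this bound is attained for every $N$. For general convex costs with trading capacity $R$, the order $1/N$ cannot be improved in the worst case. However, if each linear cost coefficient has density at most $\phi$ given the others, the expected loss per prosumer is at most $2\phi R^3/(3a^2(N-1)^2)$, and the constant $2/3$ is best possible. Under this density condition and with bounded trades, the order $1/N^2$ holds at the worst pure equilibrium even for nonconvex costs. When capacity-limited nonconvex prosumers trade with unconstrained quadratic ones, we find the exact condition that guarantees a pure equilibrium.

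## Nomenclature

| Symbol | Meaning |
|---|---|
| $N$ | Number of prosumers |
| $D_i,\ p_i,\ q_i$ | Required load reduction, output adjustment, energy bought |
| $f_i,\ g_i$ | Disutility, and its change as a function of $q_i$ |
| $a_i,\ b_i,\ \lambda$ | Price sensitivity, bid, sharing price |
| $\varepsilon_i$ | Price impact of prosumer $i$ |
| $m_i,\ R_i,\ \phi_i$ | Curvature, trading capacity, density bound |
| $x,\ \bar q$ | Equilibrium trades, socially optimal trades |
| $G,\ \Lambda$ | Optimal gains from trade, efficiency loss |
| NE, PoA | Pure Nash equilibrium, price of anarchy |

## I. Introduction

Rooftop generators, batteries and flexible loads allow a household to sell energy in one hour and buy it in the next. Chen et al. [1] designed a market for such prosumers, in which each participant bids one number and a single price balances the trades. For quadratic costs with bounded parameters, they proved that the equilibrium is unique and that its cost per prosumer exceeds the optimum by $O(1/N)$. They state the resulting PoA bound as $1+\beta/N$.

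Local markets are small, so the exponent of $N$ matters. The cost model matters too, since a battery has a nearly linear cost and an on/off appliance has a nonconvex one. Earlier work on these points falls into three groups.

**Sharing games with intercept bids.** Ref. [2] admits capacity limits and smooth strongly convex costs. It proves a PoA of $1-O(1/N)$, net costs being negative there, and names binary decisions as an obstacle. Refs. [3], [4] add line limits and price regulation and prove asymptotic efficiency. Ref. [5] treats a network-constrained variant with convex costs, and the excess term in its PoA bound is proportional to $1/(N-1)$. To our knowledge, no earlier bound for this mechanism has a better order or covers nonconvex costs.

**Efficiency rates in other markets.** A different scalar supply function has PoA at most $1+1/(N-2)$ [6]. Inverse-square rates are known for unit-demand double auctions with independent values and densities bounded above and away from zero [7], and for symmetric linear-quadratic supply function competition [8]. Every exponent below two is obtained for more general double auctions in [9], and noise is used to obtain limiting efficiency in [10]. These results concern other mechanisms, but they suggest the exponent proved here.

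**Regularized and perturbed optimization.** With convex costs, the equilibrium is one proximal step away from no trade. Propositions 3 and 4 adapt standard estimates for such a step [11], [12]. Regularized linear programs are studied in [13] and, with random objectives, in [14]. Our random-cost model comes from smoothed analysis [15], and conditioning on all coefficients but one is a device used in [16].

This paper makes three contributions.

1) **Exact worst case under curvature.** For strongly convex costs, we find the largest fraction of the gains from trade that can be lost, for all curvatures, sensitivities and market sizes. This replaces $1/N$ by $1/N^2$ in the bounds of [1] and [2].

2) **A sharp bound without curvature.** For convex costs with capacity limits, the worst-case order is $1/N$. An upper bound on the conditional densities of the linear cost coefficients restores the order $1/N^2$ in expectation, with an optimal constant. Independence, symmetry and lower density bounds are not needed.

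3) **Nonconvex costs.** With the same density bound and bounded trades, the expected order $1/N^2$ holds for the worst pure equilibrium without any convexity. We also determine how much unconstrained quadratic flexibility guarantees that such an equilibrium exists.

Section II defines the game and Section III states the main results. Section IV treats competition, Section V line limits, and Section VI examples. Section VII concludes, and the proofs are in the appendices.

## II. Game Model of Energy Sharing

### A. Energy Prosumers

Each of $N\ge2$ prosumers must cover a load reduction $D_i$. Prosumer $i$ adjusts its output by $p_i$, at disutility $f_i(p_i)$, and buys the remainder $q_i=D_i-p_i$. In [1], $f_i(p)=c_ip^2+d_ip$. Here $f_i$ may take the value $+\infty$, which encodes capacity limits and discrete operating points. We assume that $f_i(D_i)$ is finite and work with the cost
$$g_i(q):=f_i(D_i-q)-f_i(D_i),\qquad g_i(0)=0 .$$

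Throughout, $g_i$ is lower semicontinuous, and it either is strongly convex or has a bounded domain. Whenever a cost is called convex, we also require a subgradient at $0$. A convex cost has *curvature* $m_i$ if $g_i(q)-m_iq^2/2$ is convex. The costs of [1] have curvature $2c_i$.

### B. Supply-Demand Function and Market Clearing

Prosumer $i$ bids $b_i\in\mathbb R$ and receives $q_i=a_i\lambda+b_i$, where $a_i<0$ is fixed. The price $\lambda$ is chosen so that $q$ lies in $V:=\{q:\sum_iq_i=0\}$. Bid profiles correspond one-to-one to pairs $(q,\lambda)\in V\times\mathbb R$. Put
$$\varepsilon_i:=\Big(\sum_{j\ne i}|a_j|\Big)^{-1}.$$
With a common sensitivity $a$, all $\varepsilon_i$ equal $\varepsilon:=1/(|a|(N-1))$.

### C. Energy Sharing as a Nash Game

Prosumer $i$ minimizes $\Pi_i=g_i(q_i)+\lambda q_i$. Market clearing gives $\lambda=\varepsilon_i(q_i+\sum_{j\ne i}b_j)$, and $i$ can reach any trade by changing its bid. Hence $(x,\lambda)\in V\times\mathbb R$ is an NE if and only if
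$$g_i(x_i)+\lambda x_i\le g_i(y)+\lambda y+\varepsilon_iy(y-x_i)\qquad\text{for all } i \text{ and all } y\in\mathbb R. \tag{1}$$
Taking $y=0$ shows that no prosumer loses by participating.

**Definition 1.** Let $C(q):=\sum_ig_i(q_i)$, and let $\bar q$ minimize $C$ on $V$. The *gains from trade* are $G:=-C(\bar q)$. The *efficiency loss* of an NE with trades $x$ is $\Lambda:=C(x)-C(\bar q)$.

## III. Properties of the Sharing Game

### A. Existence and Uniqueness of Equilibrium

Define
$$\Phi(q):=C(q)+\tfrac12\sum_i\varepsilon_iq_i^2 .$$
The first statement is the characterization of [1], [2], in the generality needed below.

**Proposition 1.** If all costs are convex, an NE exists. The trades at every NE are the unique minimizer of $\Phi$ on $V$.

The same function produces equilibria for nonconvex costs, provided the other prosumers are flexible enough.

**Proposition 2.** Let $\mathcal Q$ be a nonempty proper subset of the prosumers, with $f_j(p)=c_jp^2+d_jp$ on $\mathbb R$ and $c_j>0$ for $j\in\mathcal Q$. Put $S:=\sum_{j\in\mathcal Q}(2c_j+\varepsilon_j)^{-1}$. The following are equivalent:

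1) $S\varepsilon_i\ge1$ for every $i\notin\mathcal Q$.

2) An NE exists for every choice of costs with bounded domains for the prosumers outside $\mathcal Q$.

Under 1), every minimizer of $\Phi$ on $V$ is the trade vector of an NE.

The proofs are in Appendices A and B. Condition 1) says that the actual price response of the quadratic prosumers is at least the nominal response that a deviating prosumer faces. Obtaining equilibria of aggregative games from a potential is a known approach; see [17].

### B. Social Efficiency with Strongly Convex Costs

**Proposition 3.** Suppose that each $g_i$ has curvature $m_i>0$, and let
$$\theta:=\max_{z\in V\setminus\{0\}}\frac{\sum_i\varepsilon_iz_i^2}{\sum_im_iz_i^2}.$$
Then
$$\Lambda\le\Big(\frac{\theta}{1+\theta}\Big)^2G. \tag{2}$$
For every $N$, $(m_i)$ and $(a_i)$, equality holds for some quadratic costs with $G>0$. In particular, for common $m$ and $a$, the worst-case value of $\Lambda/G$ is exactly $(1+m|a|(N-1))^{-2}$.

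**Corollary 1.** In the model of [1], suppose that $c_i\ge\underline c>0$ and that the numbers $2c_iD_i+d_i$ lie in an interval of length $\Delta$. Then
$$\frac{\Lambda}{N}\le\frac{\Delta^2}{16\,\underline c\,\big(1+2\underline c|a|(N-1)\big)^2}, \tag{3}$$
and equality is possible for every even $N$. If the optimal total disutility is at least $\sigma N$ with $\sigma>0$, then $\mathrm{PoA}-1$ is at most the right side of (3) divided by $\sigma$.

The proofs are in Appendix C. When the sensitivity matches the curvature, that is $|a|=1/m$, the market secures at least the fraction $1-1/N^2$ of the gains from trade.

Proposition 3 also improves [2, Proposition 3]. There, production cost and negative utility have second derivatives at least some $m_0>0$, so $g_i$ has curvature $m_0/2$. Net costs without trade are assumed negative, so $G$ is at most the absolute value of the optimal net cost. The PoA defined in [2] is therefore at least $1-(1+m_0|a|(N-1)/2)^{-2}$.

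### C. Social Efficiency with General Convex Costs

Without curvature, the worst-case order is indeed $1/N$.

**Proposition 4.** For convex costs, $\Lambda\le\frac14\sum_i\varepsilon_i\bar q_i^2$. For even $N$ and common $a$, there are linear costs on $[-R,R]$ with $\Lambda/N=R^2/(4|a|(N-1))$.

The example, given in Appendix C, places all marginal costs within $O(1/N)$ of the price. A little randomness makes such a coincidence unlikely.

**Definition 2.** Costs are *random* if $f_i(p)=f_i^0(p)+d_ip$, where $f_i^0$ and $D_i$ are fixed and $d$ is a random vector. Then $g_i(q)=g_i^0(q)-d_iq$ with $g_i^0$ fixed. The costs are *$(\phi_i)$-perturbed* if, for each $i$, the conditional law of $d_i$ given $d_{-i}$ has a density at most $\phi_i$.

For example, one may start from arbitrarily correlated coefficients and add independent noise with bounded density. The NE is taken separately for each realization of $d$.

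**Proposition 5.** Suppose that the costs are convex and $(\phi_i)$-perturbed, and that the domain of $g_i$ lies in $[-R_i,R_i]$. Then
$$\mathbb E\,\Lambda\le\frac23\sum_i\phi_i\,\varepsilon_i^2R_i^3. \tag{4}$$
For common $a$, $\phi$ and $R$, this reads
$$\frac{\mathbb E\,\Lambda}{N}\le\frac{2\phi R^3}{3a^2(N-1)^2}. \tag{5}$$
Conversely, let $N$ be even and $2\phi\varepsilon R\le1$. For linear costs on $[-R,R]$ with independent coefficients uniform on a common interval of length $1/\phi$, the left side of (5) is at least $(1-2\phi\varepsilon R)^{N-1}$ times the right side.

The proof is in Appendix D. The last factor tends to $e^{-2\phi R/|a|}$ as $N\to\infty$, so the order $1/N^2$ is exact for every fixed $a$. The factor is also at least $1-2\phi R/|a|$, so the constant $2/3$ cannot be lowered for any even $N$.

### D. Social Efficiency with Nonconvex Costs

Equilibria may now be numerous, so we bound all of them at once. Let $\omega_i(r)$ be an upper bound on the conditional probability, given $d_{-i}$, that $d_i$ lies in any given closed interval of length $r$.

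**Proposition 6.** Let the costs be random and not necessarily convex. Suppose that, for every realization, all NE trades and some optimal $\bar q$ lie in $[-R,R]^N$. Put $\delta:=R\max_i\varepsilon_i$. There is a measurable function $U(d)\ge0$ such that every NE has $\Lambda\le U(d)$, and
$$\mathbb E\,U\le4\delta R\sum_i\omega_i(12\delta). \tag{6}$$
For $\phi$-perturbed costs and common $a$,
$$\frac{\mathbb E\,U}{N}\le\frac{48\,\phi R^3}{a^2(N-1)^2}. \tag{7}$$

The hypothesis on trades is automatic when every domain lies in $[-R,R]$. For common $a$, taking $\omega_i=1$ gives the order $1/N$ per prosumer for deterministic nonconvex costs, and $\omega_i(r)=O(r^\alpha)$ gives $N^{-1-\alpha}$. The order in (7) is optimal by Proposition 5. The constant 48 has not been optimized.

Propositions 2 and 6 combine as follows.

**Corollary 2.** Let $a$ be common and the costs be $\phi$-perturbed. Suppose that at least $1+2\overline c|a|(N-1)$ prosumers have unconstrained quadratic costs with $0<\underline c\le c_j\le\overline c$, and that their values $2c_jD_j+d_j$ always lie in an interval of length $\Delta$. Let the other prosumers have arbitrary costs with domains in $[-R_0,R_0]$. Then an NE exists for every realization, and (7) holds with
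$$R=\max\{R_0,\ (\Delta+2R_0/|a|)/(2\underline c)\}.$$

Both results are proved in Appendix E. When $2\overline c|a|<1$, a fixed fraction of a large market may thus consist of on/off devices.

## IV. Impacts of Competition

Ref. [1] supports convergence under unequal sensitivities by simulation, and also studies prosumers who own several resources. Proposition 3 gives the worst-case loss in both situations.

**Proposition 7.**

1) Let $\hat A:=\sum_j|a_j|-\max_j|a_j|$. Over all costs of curvature $m>0$, the worst-case value of $\Lambda/G$ lies between $(1+2m\hat A)^{-2}$ and $(1+m\hat A)^{-2}$. For fixed $m$, it tends to zero if and only if $\hat A\to\infty$.

2) Let $a$ be common, and let each prosumer own $K$ unconstrained quadratic resources with $c_i^k\ge c>0$. The worst-case value of $\Lambda/G$ is exactly
$$\Big(\frac{K}{K+2c|a|(N-1)}\Big)^2 .$$

The proof is in Appendix F. By part 2), for fixed $c$ and $a$, the worst-case fraction vanishes exactly when $K/N\to0$.

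## V. Possible Extensions

1) **Network constraints.** Given $L$ lines with flow factors $\pi_l\in\mathbb R^N$ and limits $F_l\ge0$, let
$$\Omega:=\{q\in V:\ |\pi_l^\top q|\le F_l,\ l=1,\dots,L\}.$$
The network is *radial* if the lines form a tree and $\pi_l^\top q$ is the total trade on one side of line $l$.

**Proposition 8.** For convex costs, let $x$ and $\bar q$ minimize $\Phi$ and $C$ on $\Omega$, and define $\Lambda$ and $G$ from them. The upper bounds of Propositions 3 and 4 remain valid under their hypotheses. Under the hypotheses of Proposition 5, bound (4) holds unchanged on every radial network, and it holds with $(L+2)/3$ in place of $2/3$ on every network.

The proof is in Appendix G. The minimizer $x$ is an equilibrium allocation in the following two settings, both with common $a$.

- For the quadratic costs of [3], the price-regulated mechanism has a unique generalized equilibrium, whose trades minimize $\Phi$ on $\Omega$ [3, Proposition 3].
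- For differentiable convex costs, impose capacity and line limits as constraints shared by all players. Then $\partial\Pi_i/\partial b_i=(1-1/N)(g_i'(q_i)+\lambda+\varepsilon q_i)$ and $b=q+|a|\lambda\mathbf 1$. The inequality defining a variational equilibrium therefore says that $\lambda=-\frac1N\sum_ig_i'(q_i)$ and that $q$ minimizes $\Phi$ on the feasible set. Compare [5, Lemma 2].

2) **Cases not covered.** Our results concern pure equilibria in one period. They do not cover mixed or Bayesian equilibria, storage coupled across periods, or nonconvex costs together with line limits.

## VI. Illustrative Examples

The values below are computed from the formulas above.

### A. Benchmark Case

The two-prosumer example of [1] has $a=-200$ and $(c_1,c_2)=(0.003,0.006)$. Thus $\theta=5/9$, and (2) allows a loss of $25/196\approx12.76\%$ of the gains from trade. The total costs reported in [1] are $456$ without trade, $349.13$ at equilibrium and $333.50$ at the optimum. The reported loss, $15.63/122.5$, matches the bound up to rounding.

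### B. Impact of the Number of Prosumers

With $a=-200$ and $c_i\ge0.001$, the loss is at most $4.73\%$ of the gains for $N=10$, $0.17\%$ for $N=60$, and $0.061\%$ for $N=100$. These guarantees hold for all $d_i$ and $D_i$.

### C. Impact of Randomness

Take $100$ batteries with linear costs, $R=5$ and $a=-200$. The worst-case total loss is about $3.2\times10^{-2}$. If the $d_i$ are independent and uniform on $[0.02,0.12]$, the expected total loss lies between $1.28\times10^{-4}$ and $2.13\times10^{-4}$.

## VII. Conclusion

With a common price sensitivity, the loss per prosumer in the energy sharing game is of order $1/N^2$ for uniformly curved costs with bounded marginal disutilities. The same order holds in expectation for perturbed costs with bounded trades, even when the costs are nonconvex. Without curvature or randomness, the order $1/N$ is unavoidable. The optimal constant for nonconvex costs, and the efficiency of mixed equilibria when no pure one exists, remain open.

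## Appendix A: Proof of Proposition 1

For convex $g_i$, the right side of (1) is convex in $y$ and equals the left side at $y=x_i$. Hence (1) is equivalent to
$$-\lambda-\varepsilon_ix_i\in\partial g_i(x_i). \tag{A.1}$$
This says that $x_i=y_i(\lambda)$, where $y_i(\lambda)$ is the unique minimizer of $g_i(y)+\varepsilon_iy^2/2+\lambda y$.

By strong convexity, $y_i$ is continuous and nonincreasing. It vanishes at $\lambda=-\xi_i$ for any $\xi_i\in\partial g_i(0)$. So $\sum_iy_i$ is nonnegative at $\min_i(-\xi_i)$ and nonpositive at $\max_i(-\xi_i)$. It therefore has a zero, which is an NE price.

At any NE, $x$ minimizes $\Phi(q)+\lambda\sum_iq_i$ on $\mathbb R^N$, and hence minimizes $\Phi$ on $V$. Strict convexity gives uniqueness. ∎

## Appendix B: Proof of Proposition 2

Write $h_i(q):=g_i(q)+\varepsilon_iq^2/2$. For $j\in\mathcal Q$, the function $h_j$ is quadratic with second derivative $1/s_j$, where $s_j:=(2c_j+\varepsilon_j)^{-1}$.

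*1) implies 2).* The function $\Phi$ is lower semicontinuous and coercive, so it has a minimizer $x$ on $V$. Optimality under transfers within $\mathcal Q$ gives a number $\lambda$ with $h_j'(x_j)=-\lambda$ for all $j\in\mathcal Q$. By (A.1), these prosumers satisfy (1).

Fix $i\notin\mathcal Q$ and $y\in\mathbb R$, and put $t=y-x_i$. Replace $x_i$ by $y$, and replace $x_j$ by $x_j-ts_j/S$ for each $j\in\mathcal Q$. Balance is preserved, and $\sum_{j\in\mathcal Q}h_j$ changes by $\lambda t+t^2/(2S)$. Minimality of $x$ and $1/S\le\varepsilon_i$ give
$$h_i(x_i)\le h_i(y)+\lambda t+\varepsilon_it^2/2 .$$
Since $y^2-x_i^2+t^2=2y(y-x_i)$, this is (1).

*2) implies 1).* Suppose that $\varepsilon_i<1/S$ for some $i\notin\mathcal Q$. Give $i$ the domain $\{0,1\}$ with $g_i(1)=-v$, and give the other prosumers outside $\mathcal Q$ the domain $\{0\}$.

At an NE, $h_j'(x_j)=-\lambda$ on $\mathcal Q$. Balance then gives $\lambda=\lambda_0+x_i/S$, with $\lambda_0$ independent of $v$. By (1), $x_i=0$ requires $v\le\lambda_0+\varepsilon_i$, and $x_i=1$ requires $v\ge\lambda_0+1/S$. For $v$ strictly between these values, there is no NE. ∎

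## Appendix C: Proofs of Propositions 3 and 4 and Corollary 1

Let $E=\operatorname{diag}(\varepsilon_i)$, $M=\operatorname{diag}(m_i)$ and $\|z\|_E^2=z^\top Ez$, and define other weighted norms likewise. Since $x$ minimizes the strongly convex function $\Phi$ on $V$, every $y\in V$ satisfies $\Phi(y)\ge\Phi(x)+\frac12\|y-x\|_{M+E}^2$. Rearranging gives
$$C(x)-C(y)\le x^\top E(y-x)-\tfrac12\|y-x\|_M^2. \tag{C.1}$$

*Proposition 3.* Take $y=\bar q$ and put $w=\bar q-x\in V$. Since $\|w\|_M^2\ge\|w\|_E^2/\theta$,
$$\Lambda\le\|x\|_E\|w\|_E-\frac{\|w\|_E^2}{2\theta}\le\frac\theta2\|x\|_E^2 .$$
Taking $y=0$ instead gives
$$G-\Lambda=-C(x)\ge\Big(1+\frac1{2\theta}\Big)\|x\|_E^2 .$$
Hence $(2\theta+1)\Lambda\le\theta^2(G-\Lambda)$, which is (2).

For equality, let $z$ attain the maximum defining $\theta$. Then $Ez=\theta Mz+\nu\mathbf 1$ for some $\nu$. Choose
$$g_i(q)=m_iq^2/2-(1+\theta)m_iz_iq .$$
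By (A.1), $(z,-\nu)$ is an NE, while $\bar q=(1+\theta)z$. Thus $\Lambda=\theta^2\|z\|_M^2/2$ and $G=(1+\theta)^2\|z\|_M^2/2$.

These costs arise from $c_i=m_i/2$, $D_i=0$ and $d_i=(1+\theta)m_iz_i$. Adding a common constant to the $d_i$ makes them positive and shifts only the price.

*Corollary 1.* Here $g_i(q)=c_iq^2-\mu_iq$ with $\mu_i=2c_iD_i+d_i$. Let $\mu$ be the midpoint of the given interval. On $V$,
$$-C(q)=\sum_i\big[(\mu_i-\mu)q_i-c_iq_i^2\big]\le\sum_i\frac{(\mu_i-\mu)^2}{4c_i}\le\frac{N\Delta^2}{16\underline c}.$$
Now apply (2) with $m=2\underline c$. Both bounds are equalities if all $c_i=\underline c$ and half of the $\mu_i$ lie at each endpoint. Finally, $\mathrm{PoA}-1$ equals $\Lambda$ divided by the optimal total disutility.

*Proposition 4.* With $M=0$, (C.1) gives
$$\Lambda\le\sum_i\varepsilon_ix_i(\bar q_i-x_i)\le\frac14\sum_i\varepsilon_i\bar q_i^2 .$$
For the example, let $g_i(q)=\mp\varepsilon Rq/2$ on $[-R,R]$, with each sign used by half of the prosumers. Then $x_i=\pm R/2$ and $\bar q_i=\pm R$, so $\Lambda=N\varepsilon R^2/4$. ∎

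## Appendix D: Proof of Proposition 5

We prove the upper bound with $L\ge0$ lines, as in Section V. Proposition 5 is the case $L=0$.

Append the flows $\pi_l^\top q$ to $q$, obtaining $z\in\mathbb R^{N+L}$. The balance and flow equations read $Bz=0$, where $B$ has full row rank $L+1$. Put $h_i=g_i^0$ for $i\le N$. Let $h_{N+l}$ be $0$ on $[-F_l,F_l]$ and $+\infty$ elsewhere, and put $R_{N+l}=F_l$. Pad $d$ and $E$ with zeros. For $s\in[0,1]$, consider
$$\min_{Bz=0}\ \sum_kh_k(z_k)-d^\top z+\frac s2z^\top Ez. \tag{D.1}$$
The case $s=0$ gives the social optimum, and $s=1$ gives $x$.

**Step 1: a matrix inequality.** For a set $T$ of $L+2$ columns, define the vector $u_T$ by
$$u_T^\top v=\det\begin{pmatrix}B\\v^\top\end{pmatrix}_T\qquad\text{for all }v .$$
Then $u_T$ is supported in $T$, and $Bu_T=0$. Let $\kappa$ bound the number of nonzero entries among the first $N$ entries of each $u_T$. We may always take $\kappa=L+2$.

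For a positive diagonal matrix $P$, put $H=P-PB^\top(BPB^\top)^{-1}BP$. The Schur complement and Cauchy–Binet formulas give
$$\det(BPB^\top)\,v^\top Hv=\det\left[\begin{pmatrix}B\\v^\top\end{pmatrix}P\begin{pmatrix}B\\v^\top\end{pmatrix}^{\!\top}\right]=\sum_T\Big(\prod_{k\in T}P_{kk}\Big)(u_T^\top v)^2 .$$
Thus $H$ is a positive combination of the sparse matrices $u_Tu_T^\top$, a factor-width decomposition in the sense of [18]. Applying Cauchy–Schwarz to each term shows that, for $v$ supported on the first $N$ coordinates,
$$v^\top Hv\le\kappa\sum_{i\le N}H_{ii}v_i^2. \tag{D.2}$$

**Step 2: smooth costs.** Assume for now that the domain of $h_k$ has as its interior an interval $J_k\subset[-R_k,R_k]$ containing $0$. Assume also that $h_k$ is $C^2$ on $J_k$, that $h_k''>0$, and that $h_k'(J_k)=\mathbb R$.

The point $0$ is feasible and interior, and the slopes are infinite at the boundary. So (D.1) has a unique minimizer $z(s,d)$, which is interior and satisfies
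$$h'(z)-d+sEz+B^\top\nu=0,\qquad Bz=0 .$$
By the implicit function theorem, $z$ is $C^1$. With $P_{kk}=(h_k''(z_k)+s\varepsilon_k)^{-1}$, differentiation gives
$$\frac{\partial z_i}{\partial d_i}=H_{ii}\ge0,\qquad\frac{\partial z}{\partial s}=-HEz .$$
Since $BH=0$, the derivative in $s$ of the cost $\sum_kh_k(z_k)-d^\top z$ is $s(Ez)^\top H(Ez)$. Integrating and using (D.2), we obtain
$$\Lambda=\int_0^1s\,(Ez)^\top H(Ez)\,ds\le\frac\kappa3\sum_{i\le N}\varepsilon_i^2\int_0^1s\,\frac{\partial(z_i^3)}{\partial d_i}\,ds. \tag{D.3}$$

For fixed $s$ and $d_{-i}$, the function $z_i^3$ is nondecreasing in $d_i$ and takes values in $[-R_i^3,R_i^3]$. Hence
$$\mathbb E\Big[\frac{\partial(z_i^3)}{\partial d_i}\,\Big|\,d_{-i}\Big]\le\phi_i\int_{\mathbb R}\frac{\partial(z_i^3)}{\partial d_i}\,\mathrm d d_i\le2\phi_iR_i^3 .$$
Tonelli's theorem and (D.3) now give
$$\mathbb E\,\Lambda\le\frac\kappa3\sum_{i\le N}\phi_i\varepsilon_i^2R_i^3. \tag{D.4}$$

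**Step 3: general convex costs.** The conjugate $h_k^*$ is convex and $R_k$-Lipschitz. For $\eta>0$ and a standard normal variable $Z$, put
$$\psi_{k,\eta}(t)=\mathbb E\,h_k^*(t+\eta Z)+\eta\sqrt{1+t^2},\qquad h_{k,\eta}=\psi_{k,\eta}^* .$$
The function $\psi_{k,\eta}$ is smooth and has a positive second derivative. If the domain of $h_k$ has endpoints $\alpha_k\le0\le\beta_k$, then $\psi_{k,\eta}'$ maps $\mathbb R$ onto $(\alpha_k-\eta,\beta_k+\eta)$. So Step 2 applies to $h_{k,\eta}$, with $R_k+\eta$ in place of $R_k$.

Jensen's inequality gives $\psi_{k,\eta}\ge h_k^*$, and hence $h_{k,\eta}\le h_k$. Also, $\psi_{k,\eta}\to h_k^*$ pointwise as $\eta\to0$. Thus, whenever $y_\eta\to y$,
$$\liminf_{\eta\to0}h_{k,\eta}(y_\eta)\ge\sup_t\,[ty-h_k^*(t)]=h_k(y).$$

The domains are uniformly bounded for $\eta\le1$. The two inequalities therefore show that, for fixed $s$ and $d$, every cluster point of the approximate minimizers solves (D.1), and that the optimal values converge. For $s=1$ the solution is unique, so the minimizers converge too.

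The loss equals the optimal value at $s=1$, minus $\frac12\|x\|_E^2$, minus the optimal value at $s=0$. Hence the approximate losses converge to $\Lambda$ for every $d$. Fatou's lemma extends (D.4) to the original costs. For $L=0$ we have $\kappa=2$, which proves (4).

**Step 4: the lower bound.** Let $N=2n$ and $g_i(q)=-d_iq$ on $[-R,R]$. Relabel the prosumers so that $d_1>\dots>d_N$. At the optimum, the first $n$ buy $R$ and the others sell $R$. By (A.1), $x_i$ is the projection of $(d_i-\lambda)/\varepsilon$ onto $[-R,R]$.

Put $\gamma=d_n-d_{n+1}$ and $\mu=(d_n+d_{n+1})/2$. Then $x_n-x_{n+1}\le\gamma/\varepsilon$. Every term of $\Lambda=\sum_i(d_i-\mu)(\bar q_i-x_i)$ is nonnegative. Keeping only the two middle terms gives
$$\Lambda\ge\gamma\Big(R-\frac{\gamma}{2\varepsilon}\Big)^+ .$$
The spacing $\gamma$ has density $N\phi(1-\phi t)^{N-1}$ on $[0,1/\phi]$. Therefore
$$\mathbb E\,\Lambda\ge N\phi(1-2\phi\varepsilon R)^{N-1}\int_0^{2\varepsilon R}t\Big(R-\frac t{2\varepsilon}\Big)dt=\frac23N\phi\varepsilon^2R^3(1-2\phi\varepsilon R)^{N-1}.\qquad∎$$

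## Appendix E: Proofs of Proposition 6 and Corollary 2

*Proposition 6.* Restrict every cost to $[-R,R]$. This preserves each NE and the optimum $\bar q$. Fix an NE $(x,\lambda)$ and put $\Gamma_i(y)=g_i(y)+\lambda y$. By (1),
$$\Gamma_i(y)\ge\Gamma_i(x_i)-\delta|y-x_i|\qquad\text{for all }y. \tag{E.1}$$

Let $Y_i^0(t)$ be the largest minimizer of $g_i^0(y)+ty$. Adding the optimality inequalities at two prices shows that $Y_i^0$ is nonincreasing. The price-taking demand of prosumer $i$ is $Y_i(t):=Y_i^0(t-d_i)$.

**Step 1: comparison with price-taking demand.** We claim that
$$y\ge x_i\ \text{ and }\ \Gamma_i(y)\le\Gamma_i(x_i)+\delta(y-x_i)\quad\Longrightarrow\quad Y_i(\lambda-3\delta)\ge\frac{x_i+y}2. \tag{E.2}$$
Put $e=Y_i(\lambda-3\delta)-x_i$. The point $x_i+e$ minimizes $\Gamma_i(u)-3\delta u$ over $u$. Comparing it with $y$ and using (E.1) gives $|e|+3e\ge2(y-x_i)$. This forces $e\ge0$, and then $e\ge(y-x_i)/2$, as claimed.

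Symmetrically, if $y\le x_i$ and $\Gamma_i(y)\le\Gamma_i(x_i)+\delta|y-x_i|$, then $Y_i(\lambda+3\delta)\le(x_i+y)/2$. Both statements apply to $y=x_i$.

**Step 2: bounding the loss by a nearby allocation.** Let $w=\bar q-x$ and $T=\sum_iw_i^+=\sum_iw_i^-$. Call $i$ *active* if $w_i\ne0$ and $\Gamma_i(\bar q_i)\le\Gamma_i(x_i)+\delta|w_i|$. Let $T_+$ and $T_-$ be the sums of $|w_i|$ over the active prosumers with $w_i>0$ and $w_i<0$, respectively. Put $\tau=\min\{T_+,T_-\}$.

In the sum $\Lambda=\sum_i[\Gamma_i(x_i)-\Gamma_i(\bar q_i)]$, an active term is at most $\delta|w_i|$ by (E.1). Every other term is at most $-\delta|w_i|$. Since $T_\pm\le T$,
$$\Lambda\le2\delta(T_++T_--T)\le2\delta\tau .$$

If $\tau=0$, put $x'=x$. Otherwise, put $x_i'=x_i+\tau w_i/(2T_\pm)$ for active $i$, with the sign matching that of $w_i$, and put $x_i'=x_i$ for the rest. Then $x'\in V$ and
$$\Lambda\le2\delta\sum_i|x_i'-x_i|. \tag{E.3}$$
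For active $i$, the point $x_i'$ lies between $x_i$ and $(x_i+\bar q_i)/2$. Step 1 therefore gives, for all $i$,
$$x_i,\ x_i'\in[\,Y_i(\lambda+3\delta),\ Y_i(\lambda-3\delta)\,]. \tag{E.4}$$

**Step 3: removing the dependence on the equilibrium.** Let $X_i(t)=-\sum_{j\ne i}Y_j(t)$. This function is nondecreasing and does not depend on $d_i$. Balance and (E.4) give
$$x_i,\ x_i'\in[\,X_i(\lambda-3\delta),\ X_i(\lambda+3\delta)\,]. \tag{E.5}$$
For $z\in[-R,R]$, define
$$v_i(z)=\sup\{t:Y_i^0(t)>z\},\qquad\sigma_i(z)=\sup\{t:X_i(t)<z\}.$$
By monotonicity, both suprema may be taken over rational $t$. They are therefore measurable in $(z,d_{-i})$, and neither involves $d_i$.

If $z$ lies strictly between $x_i$ and $x_i'$, then (E.4) and (E.5) place both $d_i+v_i(z)$ and $\sigma_i(z)$ in $[\lambda-3\delta,\lambda+3\delta]$. Hence $z$ belongs to
$$Z_i(d):=\{z\in[-R,R]:\ v_i(z)\text{ and }\sigma_i(z)\text{ are finite},\ |d_i+v_i(z)-\sigma_i(z)|\le6\delta\}.$$
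This set does not depend on the chosen NE. By (E.3), every NE satisfies
$$\Lambda\le U(d):=2\delta\sum_i|Z_i(d)|,$$
where $|Z_i(d)|$ denotes Lebesgue measure.

For fixed $z$ and $d_{-i}$, the event $z\in Z_i(d)$ confines $d_i$ to an interval of length $12\delta$. Tonelli's theorem gives $\mathbb E|Z_i|\le2R\,\omega_i(12\delta)$, which proves (6). Taking $\omega_i(r)=\phi r$ gives (7).

*Corollary 2.* Let $\mathcal Q$ be the set of the specified quadratic prosumers. Then
$$S\ge\frac{1+2\overline c/\varepsilon}{2\overline c+\varepsilon}=\frac1\varepsilon .$$
An NE exists by Proposition 2, or by Proposition 1 if $\mathcal Q$ contains everyone.

At any NE, $x_j=s_j(\mu_j-\lambda)$ for $j\in\mathcal Q$, where $\mu_j=2c_jD_j+d_j$ and $s_j=(2c_j+\varepsilon)^{-1}$. Balance gives $|\sum_{j\in\mathcal Q}x_j|\le NR_0$. So $\lambda$ is within $NR_0/S\le2R_0/|a|$ of a weighted mean of the $\mu_j$, and
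$$|x_j|\le\frac{\Delta+2R_0/|a|}{2\underline c}.$$
The same argument bounds $\bar q_j$, with $s_j$ replaced by the larger number $1/(2c_j)$. Proposition 6 now applies. ∎

## Appendix F: Proof of Proposition 7

1) We have $\max_i\varepsilon_i=1/\hat A$, so $\theta\le1/(m\hat A)$. For a maximizing index $i$, take $z_i=1$ and $z_j=-1/(N-1)$ for $j\ne i$. Then $\sum_jz_j^2\le2$, so $\theta\ge1/(2m\hat A)$. Proposition 3 gives the claim.

2) Optimizing over the resources of prosumer $i$ gives a quadratic $g_i$ with second derivative $2/\sum_k(1/c_i^k)\ge2c/K$. Apply Proposition 3 with $m=2c/K$. Its extremal costs are realized by taking all $c_i^k=c$ and suitable linear coefficients. ∎

## Appendix G: Proof of Proposition 8

Inequality (C.1) holds for all $y\in\Omega$, because $\Omega$ is convex. Since $0\in\Omega\subset V$, the upper bounds in Appendix C follow as before. Bound (D.4) with $\kappa=L+2$ proves the claim for general networks. It remains to show that $\kappa=2$ is admissible on a radial network.

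Suppose that $u_T\ne0$. The columns of $B$ in $T$ then have rank $L+1$. Hence every vector in $\ker B$ supported in $T$ is a multiple of $u_T$.

The trade part of $u_T$ is nonzero, because trades determine flows. Delete the lines on which $u_T$ has zero flow. Each remaining component has zero total trade, so some component contains two prosumers $i\ne j$ with nonzero trades.

A unit transfer between $i$ and $j$ uses only the path joining them, and this path lies in their component. The transfer and its flows thus form a nonzero vector in $\ker B$ supported in $T$. So $u_T$ is a multiple of that vector and has exactly two nonzero trades. ∎
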